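# The Limits of ∗-Separation: Causal Identification with Densities, Atoms and Noise

Claude

*Autonomous unpublished manuscript*

### Abstract

Sierau, Nowell and Ay strengthened the calculus of intervention for max-linear Bayesian networks (MLBNs) by using ∗-separation, which ignores paths with two or more colliders. Their setting has atom-free innovations and exact maxima, and its distributions are not strictly positive. We ask whether more regular models can offer the same gain.

We show that every mechanism that has a density and creates collider bias transmits dependence through arbitrarily many colliders, once it is repeated along a path and its input laws are suitably reweighted by bounded factors. If the treatment and outcome mechanisms are unrestricted, the additional identifiability is then lost. For a repeated mechanism with $N$ output values and collider strength $\gamma$, the dependence through an even number $k$ of colliders is at least $\gamma^kN^{1-k}$, and this order in $N$ is optimal.

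We also prove upper bounds. If the innovations of an MLBN have atoms of mass at most $\delta$ and every connecting path has at least $k$ colliders, the dependence is $O(\delta^{\lfloor k/2\rfloor})$. The exponent is sharp on every graph. An analogous bound holds under small bounded multiplicative noise for generic weights and log-innovations with bounded densities. For some non-generic weights, the dependence does not vanish with the noise.

## 1 INTRODUCTION

Which causal effects can be computed from observational data depends on the conditional independences that a model class guarantees. For general *structural causal models* (SCMs) on a *directed acyclic graph* (DAG), these are described by $d$-separation. It underlies both the do-calculus [Pearl, 1995] and the $\sigma$-calculus for policy interventions [Correa and Bareinboim, 2020].

*Max-linear Bayesian networks* [Gissibl and Klüppelberg, 2018] guarantee more. They are defined by

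$$X_v=\bigvee_{j\in\mathrm{pa}(v)}c_{jv}X_j\vee\epsilon_v, \tag{1.1}$$

with weights $c_{jv}\ge0$ and independent innovations $\epsilon_v>0$. For atom-free innovations, Améndola et al. [2022] proved that only paths with at most one collider carry dependence. On this criterion, called ∗-separation, Sierau et al. [2026] built the $\sigma^*$-calculus, and showed that it identifies strictly more effects than the $\sigma$-calculus.

They also observed that the non-positivity of MLBNs confines their calculus to special interventions. Their rules assume only the ∗-Markov property, so one may hope to move them to a strictly positive or discrete model class. We show that, under a mild closure assumption, such a class cannot have any collider bias. We then bound how closely such models can approximate ∗-separation.

**Example 1.1.** The following graph is modelled on the running example of Sierau et al. [2026].

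$$T\leftarrow Z_0\to C_1\leftarrow Z_1\to C_2\leftarrow Z_2\to Y$$

*Figure 1: The nodes $Z_i$ are unobserved. The edges $T\to Y$, $C_i\to T$ and $C_i\to Y$ are present but not drawn.*

Given $C=(C_1,C_2)$, the only open back-door path has two colliders. Let $C_i=Z_{i-1}\vee Z_i$, and let $T$ and $Y$ be binary with conditional probabilities in $[\frac14,\frac34]$. If the $Z_i$ are uniform on $(1,2)$, adjusting for $C$ identifies the effect of $T$ on $Y$. If they are uniform on $\{1,\dots,N\}$ with $N$ even, we will see that the effect is not identifiable. Observationally equivalent models can then disagree by an amount of order $1/N$, and no more.

The loss is not specific to the maximum. Our first two results concern a path of $k$ colliders that all use one mechanism. Its *collider strength* $\gamma$ is the dependence that a single such collider creates between its parents.

**Theorem 3.1.** *If the mechanism has a density and $\gamma>0$, then for every $k$ some bounded reweighting of the input laws makes the ends of the path conditionally dependent.*

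**Theorem 3.3.** *If the mechanism takes $N$ values and $k$ is even, this dependence is at least $\gamma^kN^{1-k}$, without any reweighting.*

The number of colliders nevertheless controls the size of the error.

**Theorem 4.1.** *In an MLBN whose innovations have atoms of mass at most $\delta$, sets joined only by $d$-connecting paths with at least $k\ge2$ colliders have conditional dependence $O(\delta^{\lfloor k/2\rfloor})$. On every DAG, the exponent given by the least such number of colliders is attained.*

Thus, for two colliders, the maximum is optimal up to a constant factor among all $N$-valued mechanisms of comparable strength.

Earlier obstructions of this kind concern particular families. Boege et al. [2026] show that the independence structures of MLBNs need not be representable by regular Gaussian distributions. Papastathopoulos and Strokorb [2016] show that conditional independence implies independence in max-stable laws with positive continuous densities. Theorem 3.1 assumes no parametric form. Discrete MLBNs were studied algebraically by Hollering and Sullivant [2021], and noisy ones by Buck and Klüppelberg [2021]. Nguyen et al. [2019] quantify the bias from a single binary collider. We know of no earlier quantitative form of ∗-separation. The Markov property of Améndola et al. [2022] is the case $\delta=0$ of Theorem 4.1.

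Section 2 relates conditional dependence to identifiability. Section 3 proves the lower bounds for general mechanisms. Sections 4 and 5 treat MLBNs with atoms and with noise, and Section 6 discusses the scope of the results.

## 2 PRELIMINARIES

Throughout, $\mathcal G=(V,E)$ is a DAG with $n$ nodes, $A,B,K\subseteq V$ are disjoint, and $\mathrm{An}(K)$ consists of $K$ and its ancestors. All state spaces are standard Borel.

### 2.1 SEPARATION CRITERIA

A path is *$d$-connecting* given $K$ if its colliders lie in $\mathrm{An}(K)$ and its other nodes lie outside $K$.

**Definition 2.1.** The *collider distance* $k_{\mathcal G}(A,B\mid K)$ is the least number of colliders on a $d$-connecting path from $A$ to $B$ given $K$. It is $\infty$ if there is no such path.

Thus $d$-separation means that the collider distance is infinite, and ∗-separation means that it is at least two. The next lemma, proved in Appendix A, lets us work with walks.

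**Lemma 2.2.** *Suppose that a walk from $A$ to $B$ has $r$ collider occurrences, all in $\mathrm{An}(K)$, and no other occurrence in $K$. Then $k_{\mathcal G}(A,B\mid K)\le r$.*

### 2.2 MEASURES OF DEPENDENCE

For random elements $U,W,C$, let $U'$ be a copy of $U$ that is drawn from its law given $C$, conditionally independently of $(U,W)$. We use conditional versions of the classical mixing coefficients:

$$\alpha(U;W\mid C)=\sup_{0\le f,g\le1}\mathbb E\,\mathrm{Cov}\big(f(U,C),g(W,C)\mid C\big),$$

$$\beta(U;W\mid C)=\sup_{0\le F\le1}\big|\mathbb EF(U,W,C)-\mathbb EF(U',W,C)\big|.$$

We may replace $f$ by $1-f$ wherever the covariance is negative. Hence the first supremum may be restricted to pairs with non-negative covariance, or taken over $\mathbb E|\mathrm{Cov}|$. We have $\alpha\le\beta$, and each vanishes exactly when $U\perp\!\!\!\perp W\mid C$. Our lower bounds are for $\alpha$ and our upper bounds are for $\beta$.

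**Remark 2.3.** The coefficient $\alpha$ is 2-Lipschitz in the total variation distance between laws of $(U,W,C)$. Indeed, $4\,\mathrm{Cov}(f,g)=\mathrm{Var}(f+g)-\mathrm{Var}(f-g)$, and $\mathbb E\,\mathrm{Var}(f\pm g\mid C)=\inf_s\mathbb E(f\pm g-s(C))^2$ is an infimum of expectations of $[0,4]$-valued functions.

### 2.3 THE IDENTIFICATION GAP

Fix the law of observed covariates $C$ and unobserved variables $U,W$. A *completion* adds a binary treatment and a binary outcome with mechanisms

$$P(T=1\mid U,W,C)=e(U,C),\qquad P(Y=1\mid U,W,C,T=t)=m_t(W,C),$$

where $e,m_0,m_1$ are arbitrary measurable functions into $[\frac14,\frac34]$. Its causal effect is $\theta=P(Y=1\,;\,do(T=1))=\mathbb Em_1$.

The *identification gap* is the supremum of $|\theta-\theta'|$ over pairs of completions with the same law of $(C,T,Y)$. A positive gap means that the effect is not identifiable, even when the law of $(U,W,C)$ is known.

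**Proposition 2.4.** *With $L=\alpha(U;W\mid C)$, the identification gap lies between $L/3$ and $2L$.*

*Proof.* Write $e=\frac14+\frac f2$ and $m_1=\frac14+\frac g2$. The adjustment formula $\theta_{\rm adj}=\mathbb E\,P(Y=1\mid T=1,C)$ depends only on the observed law, and

$$\theta_{\rm adj}-\theta=\mathbb E\,\frac{\mathrm{Cov}(f,g\mid C)}{4\,\mathbb E(e\mid C)}.$$

The denominator lies in $[1,3]$. Hence $|\theta_{\rm adj}-\theta|\le L$, which gives the upper bound.

For the lower bound, choose $f,g$ with non-negative covariance that nearly attain $L$. Replacing $m_1$ by $P(Y=1\mid T=1,C)$ preserves the observed law and changes the effect to $\theta_{\rm adj}$. ∎

## 3 LOWER BOUNDS FOR GENERAL MECHANISMS

A *mechanism* is a Markov kernel $\kappa(dc\mid a,m)$ with two inputs, together with input laws $\mu_0,\mu_1$. Its *$k$-chain* is the model on

$$Z_0\to C_1\leftarrow Z_1\to\cdots\to C_k\leftarrow Z_k$$

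in which the $Z_i\sim\mu_{i\bmod2}$ are independent, and $C_i$ is drawn from $\kappa$ with its even-indexed parent as first input. We write $C=(C_1,\dots,C_k)$ and

$$L_k=\alpha(Z_0;Z_k\mid C),\qquad\gamma=L_1.$$

In a *reweighted* chain, the law of each interior $Z_i$ is multiplied by a function $g_i$ with values in $[1,2]$ and renormalized.

For a bounded operator $\Theta$ between Hilbert spaces, $\|\varphi\|\le1$ and an integer $r\ge1$, Jensen's inequality for the spectral measure of $\Theta\Theta^*$ gives

$$\langle\varphi,(\Theta\Theta^*)^r\varphi\rangle\ge\|\Theta^*\varphi\|^{2r}. \tag{3.1}$$

Inequalities of this type for walks go back to Mulholland and Smith [1959].

### 3.1 MECHANISMS WITH DENSITIES

A mechanism is *dominated* if $\kappa(dc\mid a,m)=t_c(a,m)\lambda(dc)$ for one $\sigma$-finite measure $\lambda$ and a jointly measurable $t$. This covers countable outputs, and outputs perturbed by independent noise with a Lebesgue density. It also covers strictly positive mechanisms, whose laws $\kappa(\cdot\mid a,m)$ all have the same null sets.

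**Theorem 3.1.** *Let a mechanism be dominated with $\gamma>0$. For every $k\ge1$, some reweighted $k$-chain has $\alpha(Z_0;Z_k\mid C)>0$, and hence a positive identification gap.*

*Proof.* We may take $\lambda$ to be a probability measure. For pairs $u=(a,a')$ and $v=(m,m')$, put

$$d_c(u,v)=t_c(a,m)t_c(a',m')-t_c(a,m')t_c(a',m).$$

If $d$ vanished almost everywhere, integrating out $a'$ and $m'$ would show that $t_c$ factorizes, giving $\gamma=0$. So $b(u,v)=\lambda\{c:d_c(u,v)\ne0\}$ has positive integral.

For $c=(c_1,\dots,c_k)$ and pairs $u_i=(z_i,z_i')$, define

$$\Phi_c(u_0,\dots,u_k)=\prod_{i=1}^kd_{c_i}(u_{i-1},u_i).$$

Here and below, the even-indexed argument is understood to come first, and integrals are with respect to products of the input laws.

*Step 1: $\Phi$ does not vanish almost everywhere.* The set $\{\Phi\ne0\}$ has measure $\int\prod_ib(u_{i-1},u_i)$. For even $k$ this is at least $(\int b)^k>0$, by (3.1) with $\varphi=1$ and the integral operator with kernel $b$. For odd $k$ it is at least its value for $k+1$, because $b\le1$.

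*Step 2: conditional independence in all reweighted chains forces $\Phi=0$.* Given weights $g_i$, put

$$R_c(D,F)=\int\mathbf 1_D(z_0)\mathbf 1_F(z_k)\prod_{i=1}^kt_{c_i}(z_{i-1},z_i)\prod_{i=1}^{k-1}g_i(z_i).$$

For almost every $c$, this is finite and proportional to the law of $(Z_0,Z_k)$ given $C=c$. For such $c$ the function $\Phi_c$ is integrable, since it expands into $2^k$ products of two path integrands in disjoint variables.

We apply the Cauchy–Binet composition formula [Karlin, 1968] at each interior node. For $2\times2$ determinants it is a direct expansion, and it yields

$$R_c(D,F)R_c(D',F')-R_c(D,F')R_c(D',F)=2^{1-k}\!\int\Phi_c\,\mathbf 1_{D\times D'}(u_0)\,\mathbf 1_{F\times F'}(u_k)\prod_{i=1}^{k-1}(g_i\otimes g_i)(u_i).$$

Conditional independence makes the left side zero for almost every $c$. Let $D,D',F,F'$ and sets $H_i$ range over countable generating algebras, and take $g_i=1+s_i\mathbf 1_{H_i}$ with $s_i\in\{0,\frac12,1\}$. Outside a single null set of $c$, all the resulting integrals vanish.

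The linear span of the functions $g_i\otimes g_i$ contains each $\mathbf 1_H\otimes\mathbf 1_H$, as the coefficient of $s_i^2$. It therefore contains each $\mathbf 1_H\otimes\mathbf 1_{H'}+\mathbf 1_{H'}\otimes\mathbf 1_H$. Moreover, $\Phi_c$ is symmetric in each interior pair $(z_i,z_i')$, since exchanging them changes the sign of two factors. Hence $\Phi_c$ integrates to zero over every product of sets from the algebras, and so vanishes almost everywhere. This contradicts Step 1.

The statement about the gap follows from Proposition 2.4. ∎

Call a class of SCMs *closed* if, whenever it contains the 1-chain of a mechanism, it contains all reweighted chains of that mechanism. MLBNs with atom-free innovations form a closed class. Theorem 3.1 has the following immediate consequence.

**Corollary 3.2.** *Suppose that a closed class is Markov to ∗-separation, or to any criterion that ignores all paths with more than a fixed number of colliders. Then every dominated mechanism in the class has $\gamma=0$.*

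### 3.2 MECHANISMS WITH FINITELY MANY VALUES

**Theorem 3.3.** *If a mechanism has $N$ output values and $k$ is even, then*

$$L_k\ge\gamma^kN^{1-k}.$$

*In particular, the identification gap of its $k$-chain is at least $\gamma^kN^{1-k}/3$.*

*Proof.* Write $k=2r$. Let $\Theta_c:L^2(\mu_1)\to L^2(\mu_0)$ have kernel $\kappa(\{c\}\mid a,m)$. In the 1-chain, take $[0,1]$-valued functions $f_c,g_c$ with

$$w_c:=P(C_1=c)\,\mathrm{Cov}\big(f_c(Z_0),g_c(Z_1)\mid C_1=c\big)\ge0.$$

The supremum of $\sum_cw_c$ over such choices is $\gamma$.

Fix $c$ with $w_c>0$, and let $\bar g_c=\mathbb E(g_c(Z_1)\mid C_1=c)$. For every constant $s$,

$$w_c=\langle f_c-s,\Theta_c(g_c-\bar g_c)\rangle\le\|\Theta_c^*(f_c-s)\|.$$

In the $k$-chain, let $\mathcal E_c=\{C_1=\dots=C_k=c\}$. The law of $(Z_0,Z_k)$ restricted to $\mathcal E_c$ has as its density the symmetric kernel of $(\Theta_c\Theta_c^*)^r$. In particular, $P(\mathcal E_c)>0$ by (3.1). Take $s=\mathbb E(f_c(Z_0)\mid\mathcal E_c)$. Then $\|f_c-s\|\le1$, and (3.1) gives

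$$P(\mathcal E_c)\,\mathrm{Cov}\big(f_c(Z_0),f_c(Z_k)\mid\mathcal E_c\big)=\langle f_c-s,(\Theta_c\Theta_c^*)^r(f_c-s)\rangle\ge w_c^k.$$

Use these test functions on the disjoint events $\mathcal E_c$, and zero elsewhere. By convexity, $L_k\ge\sum_cw_c^k\ge N^{1-k}(\sum_cw_c)^k$. ∎

**Example 3.4 (The order in $N$ is optimal).** Let $N=2\ell$, and let the inputs be uniform on $\{\pm1\}^\ell$. Consider the strictly positive mechanism

$$\kappa\big((j,s)\mid a,m\big)=\tfrac1N\big(1+\tfrac12s\,a_jm_j\big),\qquad1\le j\le\ell,\quad s=\pm1.$$

Given $C_i=(j_i,s_i)$ for all $i$, the inputs have density $\prod_i(1+\frac12s_iz_{i-1,j_i}z_{i,j_i})$. If all $j_i$ equal one index $j$, integrating out the interior inputs leaves $1\pm2^{-k}z_{0,j}z_{k,j}$. Otherwise it leaves $1$. The first case has probability $\ell^{1-k}$ and largest covariance $2^{-k}/4$. Hence $L_k=N^{1-k}/8$ for all $k\ge1$, and $\gamma=1/8$.

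## 4 A GRADED ∗-SEPARATION FOR MLBNS WITH ATOMS

We return to (1.1), now with arbitrary innovation laws on $(0,\infty)$. Put $\delta=\max_j\sup_yP(\epsilon_j=y)$.

**Theorem 4.1.**

*(i) If $k_{\mathcal G}(A,B\mid K)\ge k\ge2$, then every MLBN on $\mathcal G$ satisfies*

$$\beta(X_A;X_B\mid X_K)\le(2n)^{2k+1}\,\delta^{\lfloor k/2\rfloor}.$$

*(ii) If $k_{\mathcal G}(A,B\mid K)=k$ with $1\le k<\infty$, then for every even $N$ some MLBN on $\mathcal G$, with weights in $\{0,1\}$ and $\delta=1/N$, satisfies*

$$\alpha(X_A;X_B\mid X_K)\ge2^{-2k-3}\,\delta^{\lfloor k/2\rfloor}.$$

We prove (i) by exchanging coordinates between two samples, an idea taken from disagreement percolation [van den Berg, 1993]. The caps and hitting sets below come from Wang and Stoev [2011], and are also central to Améndola et al. [2022].

Let $S_A$ consist of $A$ and all nodes with a directed path to $A$ that avoids $K$. Define $S_B$ likewise. By Lemma 2.2, these sets are disjoint when the collider distance is positive.

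Let $\zeta=(\zeta_v)_{v\in V}$ be such that $X_A$ is a function of $(\zeta_{S_A},X_K)$ and $X_B$ is a function of $(\zeta_{S_B},X_K)$. Let $\zeta'$ be a conditionally independent copy of $\zeta$ given $X_K$. For $S\subseteq V$, let $\tau_S$ act on $(\zeta,\zeta',X_K)$ by exchanging $\zeta_S$ and $\zeta_S'$.

**Lemma 4.2.** *Let $\Sigma\supseteq S_A$ be a random set determined by $(\zeta,\zeta',X_K)$. Suppose that, for each $S$, the law of this triple restricted to $\{\Sigma=S\}$ is $\tau_S$-invariant. Then*

$$\beta(X_A;X_B\mid X_K)\le P(\Sigma\cap S_B\ne\emptyset).$$

*Proof.* If $S\supseteq S_A$ and $S\cap S_B=\emptyset$, then $\tau_S$ turns $F(X_A,X_B,X_K)$ into $F(X_A',X_B,X_K)$. Their difference therefore integrates to zero over $\{\Sigma=S\}$. Elsewhere it is at most one in absolute value. ∎

*Proof of Theorem 4.1(i).* Let $a_{jv}$ be the largest product of weights along a directed path from $j$ to $v$, with $a_{vv}=1$ and with $a_{jv}=0$ if there is no such path. Then $X_v=\bigvee_ja_{jv}\epsilon_j$, and $X_v\ge a_{dv}X_d$ for all $d$.

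Take $\zeta=\epsilon$ and write $x=X_K$. Both $\epsilon_j$ and $\epsilon_j'$ are at most the *cap*

$$u_j=\min\{x_v/a_{jv}:v\in K,\ a_{jv}>0\},$$

where $\min\emptyset=\infty$. We make four definitions.

- A node $j$ is *active* if $\epsilon_j=u_j$ or $\epsilon_j'=u_j$.
- A node $v\in K$ is *primary* if $x_v>a_{dv}x_d$ for all $d\in K\setminus\{v\}$.
- The *hitting set* $H_j$ consists of the primary $v$ with $a_{jv}>0$ and $a_{jv}u_j=x_v$.
- Two active nodes are *linked* if their hitting sets meet.

Let $\Sigma$ be the closure of $S_A$ under links. Lemma B.1 shows that $\Sigma$ satisfies the hypothesis of Lemma 4.2. It remains to bound $P(\Sigma\cap S_B\neq\emptyset)$.

If $v\in H_j$, a path of largest weight from $j$ to $v$ contains no $d\in K\setminus\{v\}$. Otherwise $x_v=a_{jd}a_{dv}u_j\le a_{dv}x_d$, and $v$ would not be primary. In particular, $H_j\subseteq\{j\}$ for $j\in K$.

Suppose that $\Sigma$ meets $S_B$. Take a shortest sequence of linked nodes $j_0,\dots,j_r$ from $S_A$ to $S_B$, and choose $v_i\in H_{j_{i-1}}\cap H_{j_i}$. The $j_i$ are distinct. No interior $j_i$ lies in $K$, since then $v_i=v_{i+1}$ and the sequence could be shortened. We obtain a walk

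$$A\leftsquigarrow j_0\rightsquigarrow v_1\leftsquigarrow j_1\rightsquigarrow\cdots\rightsquigarrow v_r\leftsquigarrow j_r\rightsquigarrow B$$

of directed paths that meets $K$ exactly at its $r$ colliders. By Lemma 2.2, $r\ge k$.

Each of $j_0,\dots,j_k$ is at its cap in one of the two samples. Hence at least $\lfloor k/2\rfloor+1$ of them are at their caps in the same sample. Since $a_{j_{i-1}v_i}u_{j_{i-1}}=a_{j_iv_i}u_{j_i}$, the ratios of the caps are determined by the sequence $(j_0,v_1,j_1,\dots,v_k,j_k)$.

Each sample on its own has independent coordinates. So any given $\lfloor k/2\rfloor+1$ of them have prescribed ratios with probability at most $\delta^{\lfloor k/2\rfloor}$. There are at most $n^{2k+1}$ sequences, $2^{k+1}$ subsets and two samples. A union bound proves (i). ∎

Part (ii) is proved in Appendix B.2. That proof shows that the maximum of two uniform variables on $\{1,\dots,N\}$, with $N$ even, has $\gamma\ge2^{-5}$. By (i) it has $L_2=O(1/N)$, so it attains the order in Theorem 3.3 for $k=2$. Together with Proposition 2.4 and the case $\delta=0$ of (i), this proves the claims of Example 1.1.

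Theorem 4.1(i) is an approximate form of Rule 1 of the $\sigma^*$-calculus. It also bounds the error of policy adjustment, which is the type of formula derived in Section 5 of Sierau et al. [2026]. Let $\mathcal G_{\underline T}$ denote $\mathcal G$ without the edges leaving $T$.

**Corollary 4.3.** *In an MLBN, let $T$ be a node, let $K$ contain no descendant of $T$, and suppose that $k_{\mathcal G_{\underline T}}(T,B\mid K)\ge k\ge2$. Let $\sigma_T$ be a policy $P^*(dt\mid x_K)=w(t,x_K)P(dt\mid x_K)$ with $0\le w\le M$. Then, for every measurable set $D$,*

$$\Big|P(X_B\in D\,;\sigma_T)-\int P(X_B\in D\mid t,x_K)\,P^*(dt\mid x_K)\,P(dx_K)\Big|\le M(2n)^{2k+1}\delta^{\lfloor k/2\rfloor}.$$

*Proof.* Let $\tilde X$ be the MLBN on $\mathcal G_{\underline T}$ with the same innovations. Then $\tilde X_K=X_K$, $\tilde X_T=X_T$, and $X_b=\tilde X_b\vee a_{Tb}X_T$ for $b\in B$. Under the policy, $X_T$ is replaced in this expression by a draw from $P^*(\cdot\mid X_K)$ that is conditionally independent of $\tilde X_B$ given $X_K$. Put

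$$F(t,\tilde x_B,x_K)=M^{-1}w(t,x_K)\,\mathbf 1_D\big((\tilde x_b\vee a_{Tb}t)_{b\in B}\big).$$

The integral equals $M\,\mathbb EF(\tilde X_T,\tilde X_B,\tilde X_K)$, and the causal effect equals $M\,\mathbb EF(\tilde X_T',\tilde X_B,\tilde X_K)$. Now apply Theorem 4.1(i) to $\tilde X$. ∎

## 5 ∗-SEPARATION UNDER PROPAGATING NOISE

Noise is a second way of giving the maximum a density. We use a bounded version of the model of Buck and Klüppelberg [2021]:

$$X_v=\Big(\bigvee_{j\in\mathrm{pa}(v)}c_{jv}X_j\vee\epsilon_v\Big)e^{\xi_v}. \tag{5.1}$$

All $\epsilon_v$ and $\xi_v$ are independent, and the edge weights are positive. Each $\xi_v$ has a Lebesgue density supported on $[0,h]$, and each $\log\epsilon_v$ has a density bounded by $\rho$.

The *imbalance* of a cycle in the skeleton of $\mathcal G$ is $|\sum_e\pm\log c_e|$, with signs given by the directions of its edges. Let $\Delta$ be the least imbalance, with $\Delta=\infty$ if there is no cycle. Lebesgue-almost all weights have $\Delta>0$.

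**Theorem 5.1.**

*(i) If $n^2h<\Delta$ and $k_{\mathcal G}(A,B\mid K)\ge k\ge2$, then the model (5.1) satisfies*

$$\beta(X_A;X_B\mid X_K)\le2^{|E|+n+1}\,(2n^2\rho h)^{\lfloor k/2\rfloor}.$$

*(ii) There are a constant $c_0>0$, a DAG on six nodes with unit weights, and a ∗-separation of $A$ and $B$ given $K$ in this DAG such that, for identically distributed innovations and uniform noise on $[0,h]$,*

$$\alpha(X_A;X_B\mid X_K)\ge c_0-20\rho h.$$

In (ii), the identification gap is zero without noise, yet stays bounded away from zero as $h\downarrow0$.

*Proof.* Part (i) is proved in Appendix C. For (ii), add a common parent $R$ of $Z_0,Z_1,Z_2$ to the graph $Z_0\to C_1\leftarrow Z_1\to C_2\leftarrow Z_2$. Then $Z_0$ and $Z_2$ are ∗-separated given $R$ and $C=(C_1,C_2)$. We pass to logarithms and keep the same letters.

Let $I$ indicate that the five innovations other than that of $R$ are all at most $R$. Then $P(I=1)\ge1/6$, and $(I,R)$ is independent of the five corresponding noise variables. Given $R$ and $I=1$, the variables $(Z_i-R)/h$ and $(C_i-R)/h$ therefore form the 2-chain of the mechanism $(a,m)\mapsto(a\vee m)+\xi$, with inputs and $\xi$ uniform on $[0,1]$. Let $L_2$ be the coefficient of this chain, which does not depend on $h$. Then $\alpha(Z_0;Z_2\mid R,C,I)\ge L_2/6$.

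To see that $L_2>0$, condition the rescaled chain on the collider values $(1+p,1+q)$, where $0<p\le q<1$. Its inputs are then uniform on $\{z_0\vee z_1\ge p,\ z_1\vee z_2\ge q\}$. Integrating out $z_1$ shows that the events $\{z_0\ge p\}$ and $\{z_2\ge q\}$ have odds ratio $1/(1-p)\ne1$.

Finally, $J=\mathbf 1\{C_1\vee C_2\le R+2h\}$ is a function of $(R,C)$. It differs from $I$ only if one of the five innovations lies in $(R,R+2h]$, which has probability at most $10\rho h$. By Remark 2.3, $\alpha(Z_0;Z_2\mid R,C)\ge L_2/6-20\rho h$. ∎

## 6 CONCLUDING REMARKS

Within closed model classes, ∗-separation can coexist with collider bias only through mechanisms that have no density. The non-positivity noted by Sierau et al. [2026] therefore cannot be removed by passing to another such class with collider bias. Adjustment based on ∗-separation remains approximately valid in MLBNs with small atoms, with an error controlled by the collider distance.

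### 6.1 PRACTICAL LIMITATIONS

The lower bounds of Section 3 need one mechanism to be repeated. An individual positive distribution can satisfy $Z_0\perp\!\!\!\perp Z_2\mid C_1,C_2$, for instance if $Z_1$ has two independent coordinates and each collider reads a different one.

The identification gap allows arbitrary treatment and outcome mechanisms within the stated bounds. Parametric assumptions on them may restore identifiability by other means. In Theorem 5.1(ii), the mechanisms that witness the gap react to differences of order $h$.

Among the rules of the $\sigma^*$-calculus, we have given error bounds for Rule 1 and for policy adjustment, but not for arbitrary applications of Rules 2 and 3. The constants in the upper bounds come from union bounds and are large.

### 6.2 OUTLOOK

We have not shown that the exponent in Theorem 5.1(i) is sharp, nor determined exactly which weights with $\Delta=0$ are unstable. We also do not know whether the bound of Theorem 3.3 holds for odd $k\ge3$.

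## A PROOF OF LEMMA 2.2

If a node $v$ occurs twice, delete the part of the walk between the two occurrences and merge them. We check that this preserves the hypotheses and does not increase the number of colliders.

If the merged occurrence is an endpoint, there is nothing to check. If it is a non-collider, so was one of the two original occurrences, and hence $v\notin K$. If it is a collider, follow the original walk from the first occurrence for as long as the edges point forward. We stop at a collider no later than the second occurrence. Hence $v\in\mathrm{An}(K)$, and the merged occurrence replaces at least one collider.

Repeating this step yields a $d$-connecting path with at most $r$ colliders. ∎

## B COMPLETION OF THE PROOF OF THEOREM 4.1

### B.1 INVARIANCE UNDER THE EXCHANGE

The law of $\epsilon$ given $X_K$ can be singular, so invariance requires an argument.

**Lemma B.1.** *In the proof of Theorem 4.1(i), the law of $(\epsilon,\epsilon',X_K)$ restricted to $\{\Sigma=S\}$ is $\tau_S$-invariant.*

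*Proof.* Call $S$ and $V\setminus S$ the two *sides*. Say that $j$ *attains* $v\in K$ in a sample $\omega$ if $a_{jv}\omega_j=x_v$.

*Step 1: on $\{\Sigma=S\}$, each $v\in K$ has a side on which it is attained in both samples.* If $v$ is primary, every $j$ that attains it in either sample is active and has $v\in H_j$. These nodes are pairwise linked, so they lie on one side. If $v$ is not primary, iterating the definition gives a primary $d$ with $x_v=a_{dv}x_d$. Every node that attains $d$ then attains $v$, so we give $v$ the side of $d$.

*Step 2: a countable cover.* Let $\Lambda$ consist of the rationals and of all numbers $a_{jv}y$, where $y$ is an atom of $\epsilon_j$. This set is countable. By independence, almost surely $x_v\in\Lambda$ whenever two nodes attain $v$ in the same sample.

For $K_1\subseteq K$ and $q\in\Lambda^K$, let $\mathcal R(K_1,q)$ be the set of $\omega$ such that

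$$\bigvee_{j\in S}a_{jv}\omega_j\ \ge\ q_v\ \ge\ \bigvee_{j\notin S}a_{jv}\omega_j\qquad\text{for }v\in K_1,$$

with both inequalities reversed for $v\in K\setminus K_1$. An empty maximum is zero.

On $\{\Sigma=S\}$, let $K_1$ be the set of nodes given side $S$ in Step 1. For each $v$, either $x_v\in\Lambda$, or the opposite side stays strictly below $x_v$ in both samples. Take $q_v=x_v$ in the first case, and a rational just below $x_v$ in the second. Then both samples lie in $\mathcal R(K_1,q)$. So the countably many sets $\mathcal R\times\mathcal R$ cover $\{\Sigma=S\}$ up to a null set.

*Step 3: invariance on each set of the cover.* Each $\mathcal R$ is a product of a set in the $S$-coordinates and a set in the other coordinates. On $\mathcal R$, the vector $X_{K_1}$ depends only on $\epsilon_S$, and $X_{K\setminus K_1}$ depends only on $\epsilon_{V\setminus S}$. Hence $\epsilon_S$ and $\epsilon_{V\setminus S}$ are independent given $X_K$ and $\{\epsilon\in\mathcal R\}$. It follows that the law of the triple restricted to $\mathcal R\times\mathcal R$ is $\tau_S$-invariant.

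The sets $\mathcal R\times\mathcal R$ are themselves $\tau_S$-invariant. So is $\{\Sigma=S\}$, because $\Sigma$ depends only on $x$ and on the unordered pairs $\{\epsilon_j,\epsilon_j'\}$. Making the cover disjoint and summing proves the lemma. ∎

### B.2 PROOF OF PART (ii)

*Reduction to a chain.* Take a $d$-connecting path with $k$ colliders from $v_0\in A$ to $v_{k+1}\in B$. The colliders divide it into $k+1$ collider-free segments, whose source nodes we call $j_0,\dots,j_k$. Extend the $i$-th collider by a shortest directed path to $K$, possibly trivial, ending at $v_i$. Let $\mathcal G'$ be the union of all these paths. No edge of $\mathcal G'$ leaves a node of $K$.

In $\mathcal G'$, the node $j_l$ has directed paths, possibly trivial, to $v_l$ and $v_{l+1}$. It has none to $v_i$ for any other index $i$, since that would give a walk with fewer than $k$ colliders and contradict Lemma 2.2. In particular, the $j_l$ are distinct, and so are $v_1,\dots,v_k$.

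Give weight one to the edges of $\mathcal G'$ and weight zero to all others. Let the innovation $Z_l$ at $j_l$ be uniform on $\{1,\dots,N\}$, and let all other innovations be uniform on $(0,1)$. Then $\delta=1/N$, and

$$X_{v_0}=Z_0,\qquad X_{v_i}=Z_{i-1}\vee Z_i\quad(1\le i\le k),\qquad X_{v_{k+1}}=Z_k.$$

The remaining variables in $K$ are independent of these. It therefore suffices to bound $L_k$ for the maximum.

*The computation.* Fix an integer $y$ with $N/2<y\le N$, and put $p=1/N$ and $q=(y-1)/N\ge1/2$. Let $\mathcal E_y$ be the event that all $k$ colliders equal $y$. It occurs exactly when all $Z_l\le y$ and no two consecutive $Z_l$ are below $y$.

Classify $Z_0$ and $Z_k$ as equal to $y$ or below $y$. Their joint probabilities on $\mathcal E_y$ form the matrix

$$Q=\begin{pmatrix}p&0\\0&q\end{pmatrix}\begin{pmatrix}p&q\\p&0\end{pmatrix}^{k},\qquad|\det Q|=(pq)^{k+1}.$$

On $\mathcal E_y$, at least $\lceil k/2\rceil$ of the $Z_l$ equal $y$. Hence $P(\mathcal E_y)\le2^{k+1}p^{\lceil k/2\rceil}$, and

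$$P(\mathcal E_y)\,\big|\mathrm{Cov}(\mathbf 1_{Z_0=y},\mathbf 1_{Z_k=y}\mid\mathcal E_y)\big|=\frac{|\det Q|}{P(\mathcal E_y)}\ge4^{-k-1}p^{\lfloor k/2\rfloor+1}.$$

Summing over the $N/2$ values of $y$ gives $L_k\ge2^{-2k-3}N^{-\lfloor k/2\rfloor}$. ∎

## C PROOF OF THEOREM 5.1(i)

We pass to logarithms, keep the letters $X$ and $\epsilon$, and put $w_{jv}=\log c_{jv}$. We apply Lemma 4.2 with $\zeta_v=(\epsilon_v,\xi_v)$ for $v\notin K$ and $\zeta_v=\epsilon_v$ for $v\in K$. Write $x=X_K$.

*Step 1: routes.* A *route* $r$ to $d\in K$ is a directed path, possibly trivial, that ends at $d$ and has no interior node in $K$. Let $w(r)$ be the sum of its weights, and let $j$ be its first node.

- If $j\in K\setminus\{d\}$, the *start value* is $s(r)=x_j$, and the *support* consists of the nodes of $r$ other than $j$.
- Otherwise $r$ is *free*, its start value is $s(r)=\epsilon_j$, and its support consists of all its nodes.

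Then $X_d=M_d+\xi_d$, where

$$M_d=\max_r\Big(s(r)+w(r)+\sum_{v\in\mathrm{supp}(r)\setminus\{d\}}\xi_v\Big)$$

is a function of $(\zeta,x)$. Let $q_d$ be the density of $\xi_d$, and let $p$ be that of $X_K$. With respect to $P_\zeta\otimes P_\zeta\otimes\mathrm{Leb}$, the triple $(\zeta,\zeta',X_K)$ has density

$$p(x)^{-1}\prod_{d\in K}q_d(x_d-M_d)\,q_d(x_d-M_d'). \tag{C.1}$$

*Step 2: the exchange.* Call a route to $d$ *live* if $s(r)+w(r)\ge x_d-nh$ in at least one sample. Link two nodes if they lie in the support of a common live route, and let $\Sigma$ be the closure of $S_A$ under links. Exchanging coordinates changes neither the live routes nor $\Sigma$.

A route that is not live contributes less than $x_d-h$ to $M_d$, before or after any exchange. Since $q_d$ vanishes outside $[0,h]$, we may restrict the maxima in (C.1) to live routes.

The supports of all live routes to $d$ contain $d$. On $\{\Sigma=S\}$, they therefore all lie inside $S$ or all lie outside $S$. So $\tau_S$ either exchanges or fixes the two factors belonging to $d$. This verifies the hypothesis of Lemma 4.2.

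*Step 3: the live routes form a forest.* Let $\mathcal L$ be the union of the live routes, and put $\phi(v)=X_v\vee X_v'$. For $v$ on a live route $r$ to $d$, let $\phi_r(v)$ be $x_d$ minus the weight of $r$ from $v$ to $d$.

The noise is non-negative, so the value at $v$ is at most $\phi_r(v)$ in both samples. In a sample that makes $r$ live, it is at least $\phi_r(v)-nh$. Hence $\phi_r(v)-nh\le\phi(v)\le\phi_r(v)$, and

$$|\phi(v)-\phi(j)-w_{jv}|\le nh\qquad\text{for every edge }j\to v\text{ of }\mathcal L. \tag{C.2}$$

A cycle in the skeleton of $\mathcal L$ would thus have imbalance at most $n^2h<\Delta$. So this skeleton is a forest.

Call the first node $j$ of a free live route a *root* for each sample that makes the route live. In that sample, the innovation at $j$ lies in $[\phi(j)-nh,\phi(j)]$.

Every node of $\mathcal L$ is reached from a root by a directed path in $\mathcal L$. Indeed, follow a live route back to its first node. If the route is not free, continue along a route that attains the value of that node, which is also live. This process ends because $\mathcal G$ is acyclic.

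*Step 4: counting coincidences.* Suppose that $\Sigma$ meets $S_B$. Then $\mathcal L$ contains a path $\pi$ from $S_A$ to $S_B$ on which no edge leaves a node of $K$. All its nodes lie in $\mathrm{An}(K)$. Extending it to $A$ and $B$ by directed paths that avoid $K$ adds no collider. By Lemma 2.2, $\pi$ has at least $k$ colliders.

Choose $k+1$ nodes of $\pi$ such that a collider lies between any two of them. For each, choose a root from which it is reached in $\mathcal L$. These roots are distinct, since in a forest the path between two nodes with a common ancestor has no collider.

At least $\lfloor k/2\rfloor+1$ of them are roots for the same sample, and they all lie in one tree of $\mathcal L$. By (C.2), the difference between any two of their innovations is within $n^2h$ of the signed weight of the path joining them in $\mathcal L$.

For a fixed forest, set of roots and sample, this has probability at most $(2n^2\rho h)^{\lfloor k/2\rfloor}$. There are at most $2^{|E|}\cdot2^n\cdot2$ such choices, and Lemma 4.2 completes the proof. ∎
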